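# ORDERING INDEPENDENT TASKS FOR GREEDY ASSIGNMENT: OPTIMALITY FOR GROSS SUBSTITUTES, AND A 0.5651 BOUND FOR SUBMODULAR VALUES IN RANDOM ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent tasks are divided among machines by taking them one at a time and giving each to the machine on which its marginal value is greatest. Clark showed that, for mean flow-time on non-identical machines, some order of the tasks makes such a procedure optimal. It is proved here that this remains true, under every tie-breaking rule, whenever the values of the machines are gross substitutes. If the procedure may start from a partial assignment, this class cannot be enlarged. Beyond it the loss is large: there are weighted coverage values and a history-dependent tie-breaking rule for which every order yields less than 0.5651 of the optimum. From this we obtain monotone submodular values for which a random order yields less than 0.5651 of the optimum in expectation, however ties are broken. Thus the random-order greedy algorithm for submodular welfare does not attain the ratio $1-1/e$.

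## 1. INTRODUCTION

A set $J$ of $n$ independent tasks, or jobs, is to be divided among $m$ machines. Machine $i$ has a real value $v_i(S)$ for each set $S$ of jobs, with $v_i(\emptyset)=0$. Costs are treated as negative values. An *assignment* is a partition $(A_1,\dots,A_m)$ of $J$, and its value is
$$V=v_1(A_1)+\dots+v_m(A_m).$$
The largest possible value is $V_{OPT}$. A *partial assignment* places only some of the jobs. We write $v(j\mid S)=v(S+j)-v(S)$ for the marginal value of job $j$.

The *greedy algorithm* takes the jobs in a given order and adds each job $j$ to a machine maximizing $v_i(j\mid A_i)$, where $A_i$ is the set that machine already holds. A *tie-breaking rule* chooses among the maximizing machines. It may look at $j$ and at the sequence of earlier jobs.

Clark's QAD algorithm for mean flow-time [5] is a special case. Job $j$ needs time $p_{ij}>0$ on machine $i$. QAD puts it at the front of a machine minimizing $h_ip_{ij}$, where $h_i-1$ jobs are already on machine $i$. Suppose, for example, that job 1 has times $(2,3)$ on two machines and job 2 has times $(2,6)$. The order 1, 2 gives total flow-time $2+4=6$, while the order 2, 1 gives the optimum $2+3=5$. Clark's principal theorem says that some order is always optimal. He asked what information is needed to find it, and he also tested random orders.

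The flow-time problem itself can be solved by matching [2,11]. Our concern is with the ordering theorem: why it is true, how far it extends, and how much is lost where it fails.

For matchings, similar statements are known in the theory of serial dictatorships [1,4]. For monotone submodular values, every order gives at least $V_{OPT}/2$ [15]. The greedy algorithm attains $1-1/e$ in random order for budgeted allocation with small bids [8], and also for independent, identically distributed jobs with diminishing returns [12]. Whether it does so in random order for all monotone submodular values has, to our knowledge, remained open. Korula, Mirrokni, and Zadimoghaddam [14] proved a ratio of 0.505 and stated a conjecture that would give 0.567. Buchbinder, Feldman, Filmus, and Garg [3] proved 0.5096. They also gave an upper bound slightly above 0.57, but only for a more general problem whose objective need not be a sum over machines.

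Section 2 places mean flow-time within the class of gross substitutes. Section 3 proves the ordering theorem for this class, together with a converse. Section 4 constructs coverage values and a tie-breaking rule under which no order reaches $0.5651\,V_{OPT}$. Section 5 removes the dependence on the tie-breaking rule when the order is random, which rules out both $1-1/e$ and 0.567. Section 6 lists what remains open.

## 2. MEAN FLOW-TIME CASE

A function $v$ is *gross substitutes* (GS) if, for all sets $X,Y$ and every $x\in X\setminus Y$, either
$$v(X)+v(Y)\le v(X-x)+v(Y+x),\tag{1}$$
or there is a $y\in Y\setminus X$ with
$$v(X)+v(Y)\le v(X-x+y)+v(Y+x-y).\tag{2}$$
This exchange property is equivalent to the original condition of Kelso and Crawford [7,13]. It is preserved when an additive function is added to $v$. It is also preserved by *preloading* a set $A$, that is, by passing to $S\mapsto v(A\cup S)-v(A)$ on the remaining jobs.

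For distinct jobs $a,b\notin S$, define their *interaction*
$$I_S(a,b)=v(a\mid S)-v(a\mid S+b)=I_S(b,a).$$
A function is *submodular* if all its interactions are non-negative. We will use three published facts.

**(F1)** [18] The function $v$ is GS if and only if it is submodular and
$$I_S(a,b)\ge\min\{I_S(a,c),\,I_S(b,c)\}\tag{3}$$
for every $S$ and all distinct $a,b,c\notin S$.

**(F2)** [9,13,17] If all $v_i$ are GS, there are real prices $\pi_j$ such that, in every optimal assignment $B$, each $B_i$ maximizes $v_i(S)-\sum_{j\in S}\pi_j$ over all $S$. An optimal assignment can be computed in polynomial time from evaluations of the $v_i$.

**(F3)** [16] A sum of terms $\phi_L(|S\cap L|)$ is GS if every $\phi_L$ is concave and any two of the sets $L$ are nested or disjoint.

Some sources assume that values are increasing. This makes no difference here, since adding $M|S|$ to every $v_i$ changes neither the optimal assignments nor the greedy choices. Throughout, $M$ denotes a sufficiently large number.

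Call a machine a *one-job machine* if its value is an additive function minus $M\max(0,|S|-1)$. It is GS by (F3). Represent the $h$th position from the end of machine $i$ by a one-job machine on which job $j$ has value $-hp_{ij}$. The greedy algorithm takes the cheapest empty position, which is exactly what QAD does.

One may instead keep each machine in shortest-processing-time (SPT) order. The total flow-time of a set $S$ on machine $i$ is then
$$\int_0^\infty\binom{N(t)+1}{2}\,dt,\qquad N(t)=|\{j\in S:p_{ij}>t\}|,$$
because the $h$th longest job is counted $h$ times. The negative of this cost is also GS by (F3). No other additive criterion of flow-times behaves in this way.

**Theorem 2-1.** *Let $f$ be strictly increasing on $(0,\infty)$, and let the cost of a set be the sum of $f$ over its flow-times in SPT order. The negative of this cost is GS for all processing times if and only if $f$ is affine.*

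**Proof.** Sufficiency has just been shown. For necessity, take three jobs with times $x<y<z$. Their interactions at the empty set are
$$f(x+y)-f(y),\qquad f(x+z)-f(z),\qquad f(y+z)-f(z).$$
By (3) the smallest of these occurs twice. The third exceeds the second, so the first two are equal. Hence $f(x+y)-f(y)$ depends only on $x$, as long as $y>x$. Taking $y$ large shows that this function of $x$ is additive. Since it is increasing, it equals $\kappa x$ for a constant $\kappa$. Thus $f$ has slope $\kappa$ on every interval $[y,2y)$, and is affine. ■

## 3. EXTENSION TO GROSS SUBSTITUTES

The following lemma is a form of the known fact that a single GS function can be maximized greedily [6,17]. We will apply it to all the machines at once and interleave the resulting sequences.

**Lemma 3-1.** *Let $u$ be GS, let $B$ maximize $u$, and let $A\subseteq B$. Then $u(y\mid A)\ge0$ for every $y\in B\setminus A$. For every $x\notin A$, either $u(x\mid A)\le0$ or $u(x\mid A)\le u(y\mid A)$ for some $y\in B\setminus A$.*

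**Proof.** Submodularity gives $u(y\mid A)\ge u(y\mid B-y)\ge0$. If $x\in B$, take $y=x$. Otherwise apply the exchange property to $X=A+x$ and $Y=B$. Since $B$ is a maximizer, (1) implies $u(A+x)\le u(A)$, and (2) implies $u(A+x)\le u(A+y)$. ■

**Theorem 3-1.** *Let all $v_i$ be GS.*

*(a) Every optimal assignment is produced by the greedy algorithm under some order and some choice of ties.*

*(b) Fix any tie-breaking rule, and any partial assignment that extends to an optimal one. Some order of the remaining jobs makes the greedy algorithm complete it optimally.*

**Proof.** (a) Let $B$ be optimal. Take prices from (F2), and put $u_i(S)=v_i(S)-\sum_{j\in S}\pi_j$. Suppose the jobs placed so far form sets $A_i\subseteq B_i$. Among the pairs $(i,j)$ with $j\in B_i\setminus A_i$, choose one maximizing
$$u_i(j\mid A_i)=v_i(j\mid A_i)-\pi_j.\tag{4}$$
By Lemma 3-1 this maximum is non-negative. The same lemma, applied to any machine $k$, then gives $u_k(j\mid A_k)\le u_i(j\mid A_i)$. The price $\pi_j$ appears on both sides, so
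$$v_k(j\mid A_k)\le v_i(j\mid A_i).$$
Thus $j$ may be taken next and placed on machine $i$. Repeating this step produces $B$.

(b) It suffices to find one more job whose placement by the rule leaves an optimal completion possible. Preload the jobs already placed. For each remaining job $j$, let $k(j)$ be the machine that the rule would select if $j$ came next.

Add a bonus $\epsilon>0$ for placing $j$ on $k(j)$, for every $j$. The values remain GS, and $k(j)$ becomes the unique greedy choice for $j$ as the next job. If $\epsilon$ is small, an optimal assignment $B$ of the new problem is also optimal without the bonuses. By (a), some job $j$ can be placed first in agreement with $B$, and so $j\in B_{k(j)}$. This is the required job. ■

Clark's theorem is the case of one-job machines. Expression (4) identifies the information behind his order: the jobs are listed by their surplus over a system of equilibrium prices. The order in (b) can be found with $O(n^2)$ calls to the tie-breaking rule and to the algorithm in (F2), by testing each candidate for the next job.

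We now show that the theorem characterizes GS functions.

**Theorem 3-2.** *Let $v_1$ be any function that is not GS. There are a GS function $v_2$ on the same jobs and a partial assignment to these two machines such that:*

*1. the partial assignment extends to an optimal one; and*

*2. no order of the remaining jobs and no choice of ties makes the greedy algorithm complete it optimally.*

**Proof.** By (F1), there is a set $S$ at which either $I_S(a,b)<0$ for two jobs, or $v_1$ is submodular and (3) fails for three jobs $a,b,c$. Let $T$ consist of these two or three jobs.

On machine 2, give each job of $S$ the additive value $-M$, and each job outside $S\cup T$ the additive value $M$. Every optimal assignment then puts $S$ on machine 1 and the jobs outside $S\cup T$ on machine 2. This is our partial assignment. It remains to define the value of machine 2 on $T$.

If $I_S(a,b)<0$, give each $x\in T$ the additive value $v_1(x\mid S)+\epsilon$. For small $\epsilon$, the only optimal completion puts both jobs on machine 1. The greedy algorithm puts whichever comes first on machine 2.

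In the other case, let machine 2 act on $T$ as a one-job machine, with values
$$v_1(a\mid S)+\epsilon,\qquad v_1(b\mid S)+\epsilon,\qquad v_1(c\mid S)-\epsilon.$$
Put $\sigma=\sum_{x\in T}v_1(x\mid S)$. The completions that avoid the penalty add the following values.

| Job of $T$ on machine 2 | Added value |
|---|---|
| $c$ | $\sigma-I_S(a,b)-\epsilon$ |
| $a$ | $\sigma-I_S(b,c)+\epsilon$ |
| $b$ | $\sigma-I_S(a,c)+\epsilon$ |
| none | at most $\sigma-I_S(a,c)$ |

Since (3) fails, the first line is the unique optimum for small $\epsilon$. But if $a$ or $b$ comes first it goes to machine 2, and if $c$ comes first it goes to machine 1. Every first move is wrong. In both cases $v_2$ is GS by (F3). ■

Among submodular functions, the same condition separates easy problems from hard ones.

**Corollary 3-1.** *Fix a submodular function $v$ that is not GS. Finding an optimal assignment is NP-hard when every machine is either a one-job machine or is obtained from $v$ by preloading, discarding and renaming jobs, and adding an additive function on $J$.*

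**Proof.** Take $S,a,b,c$ violating (3), preload $S$, and keep only $a,b,c$. Choose $\theta$ with
$$I_S(a,b)<\theta<\min\{I_S(a,c),I_S(b,c)\}.$$
Use an additive function to give $a$ and $b$ the value $\theta$, to give $c$ the value $2\theta-I_S(a,b)$, and to give all other jobs the value $-M$. Adding $a$ or $b$ to a set containing $c$ lowers its value. The maximizing sets are therefore exactly $\{a,b\}$ and $\{c\}$.

Now take an instance of three-dimensional matching on $X\times Y\times Z$. The jobs are the members of $X\cup Y$ and one job $c_t$ for each triple $t$. Each triple $t=(x,y,z)$ has a machine whose maximizing sets are $\{x,y\}$ and $\{c_t\}$. Each $z$ has a one-job machine whose maximizing sets are the $\{c_t\}$ with $z\in t$. Some assignment gives every machine a maximizing set if and only if there is a perfect matching. ■

## 4. WORST CASE PERFORMANCE

We next ask how much the best order can lose outside the GS class. A *weighted coverage function* associates a set of weighted points with each job, and values a set of jobs by the weight of the union. Such a function is monotone and submodular.

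Let $\varphi=(1+\sqrt5)/2$, and define
$$y(t)=\frac{e^{t/\varphi}-e^{-\varphi t}}{\sqrt5},\qquad \gamma=\int_0^\infty e^{-t}\min\{1,y(t)\}\,dt.$$
The function $y$ has positive derivative and satisfies $y''+y'=y$, with $y(0)=0$ and $y'(0)=1$. Equivalently,
$$y'(t)=1-y(t)+\int_0^t y,\qquad y(0)=0.\tag{5}$$
The derivative of $e^{-t}(y'+2y)$ is $-e^{-t}y$. Bounding the minimum by $y$ on $[0,L]$ and by 1 afterwards gives
$$\gamma\le 1-e^{-L}\bigl(y'(L)+2y(L)-1\bigr).$$
At $L=1.38$ we have $y>1.00139$, $y'>0.7261$, and $e^{-L}>0.25157$. Hence $\gamma<0.5651$.

**Theorem 4-1.** *For every $\epsilon>0$ there are weighted coverage values and a tie-breaking rule such that the greedy algorithm gives $V\le(\gamma+\epsilon)V_{OPT}$ for every order of the jobs.*

In the construction, each job has a region of its own on one machine, and the optimum covers all these regions. The rule uses other jobs to cover the region of a waiting job just fast enough to keep that job away from it. Once the job has gone elsewhere, its region is covered more slowly. Ties between rows and columns of a grid make both speeds consistent with the greedy algorithm. Such grids are familiar from the tight example for greedy maximum coverage [10].

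**Proof.** *The machines.* Fix an integer $d\ge2$ and put
$$q=1-1/d,\qquad s=d^2,\qquad K=2d.$$
Let $g$ be a multiple of $s$. Each of the $m$ machines *owns* $g$ jobs, so that $n=gm$.

A machine has one *board* for each job it owns. A board consists of cells $(l,c,h)$, with integers $0\le l\le h$ and $1\le c\le d$. Such a cell has *layer* $l$, *depth* $h$, and weight $q^h/d$. We need three sums.

- The *column* $(l,c)$, obtained by varying $h$, has weight $q^l$.
- The *row* $(l,h)$, obtained by varying $c$, has weight $q^h$.
- The layers $l\ge k$ together have weight $sq^k$. In particular, a board has weight $s$.

A *role* on a machine consists of $s$ of its boards and one column or row, with $l<K$ for a column and $h<K$ for a row. The role covers that column or row on each of the $s$ boards. The number $R$ of roles depends only on $d$ and $g$.

On its owner, job $j$ covers its own board. On any other machine $i$, it covers the cells of a role $\rho(i,j)$, to be chosen below. The value of a machine is the weight covered on it. Cells covered by the same jobs may be merged, so these are finite weighted coverage functions. Giving each job to its owner covers everything, and $V_{OPT}=ns$.

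*The choice of roles.* Fix $\eta>0$, and choose $C$ with $R(1-1/R)^C\le\eta/4$. For all large $m$ the roles can be chosen to have the following property.

> (∗) For every set $X$ of $C$ jobs, all but at most $\eta m$ machines $i$ own no job of $X$ and have every role among the $\rho(i,j)$, $j\in X$.

To see this, choose the roles independently and uniformly. For a fixed $X$, the machines owning no job of $X$ miss some role independently, each with probability at most $\eta/4$. By Hoeffding's inequality, more than $\eta m/2$ of them do so with probability at most $e^{-\eta^2m/8}$. There are at most $(gm)^C$ sets $X$, and each has at most $C$ owners. A union bound proves (∗).

*The tie-breaking rule.* The rule works in phases $k=0,\dots,K-1$. Initially all machines are *normal*. Some are later *abandoned*, permanently.

At the start of each phase, every machine *retires* as many batches of $s$ boards as it can, using unretired boards whose jobs have already been placed. It then draws up a list of roles for phase $k$.

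1. It divides its unretired boards into groups of $s$. For each group it lists the $d$ roles with columns $(k,1),\dots,(k,d)$.
2. For each batch retired at the start of a phase $k_0\le k$, it lists the roles with rows $(l,k)$ for $k_0\le l\le k$.

Abandoned machines make lists too, but only for the purpose of counting.

An arriving job $j$ is *matched* if $\rho(i,j)$ is still on the list of some normal machine $i$. If such a machine has the greatest marginal value, the job goes there, the role is crossed off, and the job is called *regular*. In every other case the job goes to the lowest-numbered machine of greatest marginal value, and that machine is abandoned.

A phase ends when its $C$th unmatched job has been placed. All machines with nonempty lists are then abandoned. After phase $K-1$ ties may be broken in any fixed way; we will see that this point is never reached. From now on, fix an arbitrary order of the jobs.

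*Marginal values.* A normal machine has received only regular jobs and has finished all its earlier lists. By induction, its covered cells at the start of phase $k$ are exactly these:

- on an unretired board, the layers below $k$;
- on a board retired at the start of phase $k_0$, the layers below $k_0$ and all cells of depth below $k$.

In both cases every cell of depth below $k$ is covered. So each row and each column has uncovered weight at most $q^k$. A job that has not yet been placed has an unretired board, and if its owner is normal, that board has uncovered weight at most $sq^k$. Consequently, throughout phase $k$, every unplaced job has marginal value at most $sq^k$ on every normal machine.

The roles on a normal machine's list are disjoint and wholly uncovered. Each has marginal value exactly $sq^k$. It follows that a matched job is either regular or adds more than $sq^k$ to a machine that was already abandoned.

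*Exceptions are few.* Suppose a machine is still normal, with a nonempty list, when a phase ends. Some role has stayed on its list for the whole phase, so none of the $C$ unmatched jobs had that role there. By (∗), there are at most $\eta m$ such machines. The total number $a$ of abandoned machines therefore satisfies
$$a\le K(\eta m+C).$$
Their total value is at most $ags$. There are at most $KC$ unmatched jobs, and at most $agq^{-K}$ matched jobs that are not regular. A list has at most $gK/s\le g$ entries, so the lists of the abandoned machines have at most $ag$ entries in each phase.

Keep $d$ fixed. Choose $g$ large, then $\eta$ small, then $m$ large. We write $o(1)$ for quantities that these choices make arbitrarily small, uniformly over all orders. In particular $a/m$, $s/g$, and the fraction of jobs that are not regular are all $o(1)$.

*The length of a phase.* Let $x_kn$ jobs be placed before phase $k$, and let $r_kn$ boards be in the retired state during it. Then
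$$x_k-s/g\le r_k\le x_k.$$
An unretired board contributes $d$ columns to the lists. A retired board contributes one row for each phase $l\le k$ in which it has been in the retired state. Since a role uses $s$ boards, the lists of phase $k$ have total length
$$n\left(\frac{1-r_k}{d}+\frac1{d^2}\sum_{l\le k}r_l\right).$$
If the phase is completed, all these entries are crossed off except those of abandoned machines. Therefore
$$x_{k+1}-x_k=\frac{1-x_k}{d}+\frac1{d^2}\sum_{l\le k}x_l+o(1).\tag{6}$$
If the jobs run out in phase $k$, set $x_l=1$ for all $l>k$. Then (6) holds for that phase with "$\le$" in place of "$=$".

Let $y_k$ solve (6) without its error term, with $y_0=0$. This recurrence is an Euler scheme of step $1/d$ for the linear equation (5). Hence
$$\max_{k\le K}|y_k-y(k/d)|\to0\qquad(d\to\infty).$$
Since $y'$ is positive on $[0,2]$ and $y(2)>1.5$, for large $d$ the sequence $y_k$ is increasing and $y_K>1.4$.

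By induction, $x_k=y_k+o(1)$ as long as phases are completed. So the jobs run out before all $K$ phases are completed. If they run out in phase $k$, then $y_{k+1}\ge1-o(1)$. Thus, for all $k\le K$,
$$x_k=\min\{1,y_k\}+o(1).$$

*The value.* A regular job in phase $k$ adds $sq^k$, and all other jobs go to abandoned machines. Hence
$$\frac{V}{V_{OPT}}\le\sum_{k<K}q^k\bigl(\min\{1,y_{k+1}\}-\min\{1,y_k\}\bigr)+o(1).$$
As $d\to\infty$, the sum tends to $\int_0^\infty e^{-t}\,d\min\{1,y(t)\}$, which equals $\gamma$ by integration by parts. Choosing first $d$ and then the other parameters proves the theorem. ■

## 5. AVERAGE PERFORMANCE

We now average over a uniformly random order. The rule of Section 4 uses knowledge of what has happened on other machines. In a random order, that knowledge can be carried by additional jobs of negligible value, so no special tie-breaking rule is needed.

**Theorem 5-1.** *For every $\epsilon>0$ there are monotone submodular values such that, for a uniformly random order and every tie-breaking rule, the greedy algorithm gives*
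$$E[V]\le(\gamma+\epsilon)V_{OPT}.$$

**Proof.** Start from the problem of Theorem 4-1, with $\epsilon/3$ in place of $\epsilon$, and call its jobs *original*. Regard a partial assignment as a 0-1 vector indexed by the $N=mn$ pairs $(i,j)$. Let $\mathcal R$ be the set of partial assignments that the rule of that theorem reaches under some order. Then:

1. $\mathcal R$ contains the empty assignment.
2. If $A\in\mathcal R$ and $j$ is unplaced, some machine $i$ of greatest marginal value has $A+(i,j)\in\mathcal R$.
3. Every complete assignment in $\mathcal R$ has value at most $(\gamma+\epsilon/3)V_{OPT}$.

We will make the assignment of the original jobs stay in $\mathcal R$ with high probability.

*A preference for $\mathcal R$.* Let $\psi$ be the multilinear function on $[0,1]^N$ that agrees at the vertices with the indicator of $\mathcal R$. Its first partial derivatives lie in $[-1,1]$, and its second partial derivatives lie in $[-2,2]$. Write $|x|$ for the sum of the coordinates of $x$, and put
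$$\Phi(x)=\psi(x)-1+(2N+1)|x|-|x|^2,\qquad \Lambda=2N+2.$$
Then $\Phi(0)=0$, every first partial derivative of $\Phi$ lies in $[0,\Lambda]$, and every second partial derivative is non-positive.

*Signals.* Let $T$ be a large integer. For every original job $j$ and every ordered pair of distinct machines $k,i$, add $T^4$ jobs, called *signals of type* $(k,j,i)$. Their purpose is to tell machine $i$ that machine $k$ holds $j$.

For a set $S$ of jobs, define the *view* $x^i(S)\in[0,1]^N$ of machine $i$ as follows. Its coordinate $(i,j)$ is 1 if $j\in S$ and 0 otherwise. For $k\ne i$, its coordinate $(k,j)$ is
$$\min\bigl\{1,\;T^{-3}\cdot(\text{number of signals of type }(k,j,i)\text{ in }S)\bigr\}.$$
Let $a_i(S)$ be the number of signals of types $(\cdot,\cdot,i)$ in $S$. Let $b_{ij}(S)$ be $(m-1)T^4$ if $j\in S$, and otherwise the number of signals of types $(i,j,\cdot)$ in $S$. Put
$$w_i(S)=\Phi(x^i(S))+\frac{a_i(S)}{T^3}+\frac{\Lambda+2}{T^3}\sum_{j\in J}b_{ij}(S).$$

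Each term is monotone and submodular. The second is additive, and each $b_{ij}$ is a coverage function. For the first, a job raises at most one coordinate of the view, by an amount that does not increase as $S$ grows. Moreover, the partial derivatives of $\Phi$ are non-negative and do not increase as the view grows.

The new value of machine $i$ is
$$v_i(S\cap J)+\delta\,w_i(S).$$
We choose $\delta>0$ after $T$, so small that $\delta\sum_i\max w_i$ is less than both $(\epsilon/3)V_{OPT}$ and every positive difference between two original marginal values. An original job then always goes to a machine of greatest original marginal value.

*Where signals go.* Measure the marginal values of a signal of type $(k,j,i)$ in units of $\delta T^{-3}$.

- On machine $k$ the value is $\Lambda+2$ if $k$ does not hold $j$, and 0 if it does.
- On machine $i$ it lies between 1 and $\Lambda+1$.
- On every other machine it is 0.

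So the signal goes to $i$ if $k$ already holds $j$, and to $k$ otherwise.

*Where original jobs go.* Generate the order by independent uniform arrival times in $[0,1]$. With probability tending to 1 as $T\to\infty$, both of the following hold.

(i) Any two original jobs arrive at least $2/T$ apart.

(ii) Whenever an original job arrives, say at time $t$, the number of earlier signals of each type is within $T^{5/2}$ of $tT^4$.

Statement (ii) follows from Chebyshev's inequality, since the numbers of types and of original jobs do not depend on $T$. Assume (i) and (ii).

Between consecutive original jobs, at least $2T^3-2T^{5/2}\ge T^3$ signals of each type arrive. Hence, when an original job $j$ arrives, the view of every machine equals the current assignment $A$ of original jobs. The marginal value of $j$ under $w_i$ is then
$$\psi\bigl(A+(i,j)\bigr)+\kappa-(\Lambda+2)T^{-3}b_{ij},\tag{7}$$
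where $\kappa$ does not depend on $i$, and $b_{ij}$ is evaluated at the set that machine $i$ currently holds.

All earlier signals of types $(i,j,\cdot)$ have gone to machine $i$. By (ii), the last term of (7) therefore varies among the machines by at most $2m(\Lambda+2)T^{-1/2}$, which is less than 1 for large $T$. So among the machines of greatest original marginal value, those with $A+(i,j)\in\mathcal R$ are strictly preferred to the rest. If $A\in\mathcal R$, property 2 supplies such a machine. By induction, the final assignment of original jobs lies in $\mathcal R$, however ties are broken.

Choose $T$ so that (i) or (ii) fails with probability at most $\epsilon/3$. By property 3 and the choice of $\delta$, the expected value is at most $\gamma+\epsilon$ times the original optimum. The new optimum is at least the original one. ■

Since $\gamma<0.5651$, the random-order greedy algorithm does not guarantee $1-1/e\approx0.632$ for monotone submodular values. Nor does it guarantee 0.567, so the conjecture of [14] that implies this ratio is false.

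## 6. CONCLUSION

Clark's ordering theorem is a consequence of gross substitutability and, when partial assignments are allowed as starting points, characterizes it. Among criteria that sum a strictly increasing function of the flow-times, only mean flow-time and its affine transforms have this property. For general monotone submodular values, the worst-case ratio of the random-order greedy algorithm lies between the 0.5096 of [3] and 0.5651.

We have not shown that $\gamma$ is the exact constant, either for the best order or for a random one. Theorem 4-1 also depends on its tie-breaking rule, and the signals of Section 5 do not remove this dependence, since a chosen order can put them last. It remains possible that, in the absence of ties, some order always attains $1-1/e$.
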